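# Data-Optimal Gluon in Federated Learning: Any Positive Noise Costs One Data Point per Worker per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Gluon draws a new data point on each of $n$ workers at each of its $\Theta(L^0\Delta/\epsilon^2)$ or more steps. Without noise this is wasteful, since one data point per worker determines the objective. We prove that every positive noise level makes it necessary. For arbitrarily small gradient variance and Hessian variance, finding an $\epsilon$-stationary point requires $\Omega(nL^0\Delta/\epsilon^2)$ data points, with an absolute constant. This holds even if each sampled loss is revealed in full, and computation, communication and data reuse are free. We also determine the minimax data complexity of a spectral-norm layer at all noise levels, up to absolute constants and without logarithms. These results are worst-case over the dimension, and they are tight unless the smoothness constant of the local objectives is small. The proof rests on a lifting theorem that turns robust zero-chain lower bounds on oracle calls into lower bounds on data. For convex objectives it gives $\Omega(n\sqrt{L^0\Delta}/\epsilon)$, again at every positive noise level.

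## 1 Introduction

Muon (Jordan et al., 2024) and its layer-wise extension Gluon (Riabinin et al., 2025) update weight matrices through a linear minimization oracle (LMO) over a norm ball. Qian et al. (2026) study compressed and variance reduced versions of Gluon for the problem

$$\min_X\ f(X):=\frac1n\sum_{\tau=1}^n f^\tau(X),\qquad f^\tau(X):=\mathbb E_{\xi\sim\mathcal D_\tau}[f_\xi(X)].\tag{1}$$

Besides communication, they count the data points that their methods consume, supposing that no point is drawn twice. With constants suppressed, the count is $n\epsilon^{-2}+\epsilon^{-4}$ for minibatch Gluon and $n\epsilon^{-2}+\epsilon^{-3}$ with variance reduction. The first term ends the linear speed up in $n$, and it does not shrink with the noise. We ask whether a method that reuses its data can avoid this term.

**Data reuse.** We allow the strongest form of reuse: drawing $\xi$ reveals the whole function $f_\xi$. This is the global oracle of Foster et al. (2019). For convex sample losses they show that $\tilde{\mathcal O}(\sigma^2/\epsilon^2)$ points suffice and that $\Omega(\sigma^2/\epsilon^2)$ are necessary. In that setting, reuse removes the optimization term of the complexity. For non-convex problems, Arora et al. (2023) note the absence of data lower bounds beyond the convex ones.

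**Earlier lower bounds.** The bounds of Carmon et al. (2020) and Arjevani et al. (2023) count local oracle calls. They do not bound data, because one loss from their instances, seen as a whole, exposes the hidden directions. Chen et al. (2026) allow stored samples to be revisited, but charge for each call. Lower bounds in adaptive data analysis (Hardt and Ullman, 2014) concern an analyst whose future queries are hidden. Livni (2022) transfers such bounds to gradient descent under first-order access and a generalization condition. We know of no earlier data lower bound that grows with $1/\epsilon$ and stays fixed as the noise tends to zero.

**Contributions.**

1) We prove that the term $nL^0\Delta/\epsilon^2$ is necessary for all $\sigma,\delta>0$. The dimension-free data complexity is therefore discontinuous at zero noise.

2) We match the other terms as well, so the uncompressed methods of Qian et al. (2026) use the optimal amount of data up to an absolute constant (Table 1).

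3) We prove a general lifting theorem from zero-chains to data lower bounds. As an application, we show that convexity of the objective does not remove the discontinuity.

**Table 1.** Data points needed for precision $\epsilon$, in the regime $\bar L=L^0$ of Theorem 2.6.

| Setting | Data complexity |
|---|---|
| $\sigma=0$ | at most $n$ |
| $\delta=0$ | $\mathcal O(n+\rho^2\sigma^2/\epsilon^2)$ |
| $\sigma,\delta>0$, arbitrarily small | $\Theta(nL^0\Delta/\epsilon^2)$ |
| all $\sigma,\delta>0$ | $\Theta\left(\frac{nL^0\Delta}{\epsilon^2}+\frac{\rho^2\sigma^2}{\epsilon^2}+\min\left\{\frac{\rho^2\sigma\delta\Delta}{\epsilon^3},\frac{\rho^2\sigma^2L^0\Delta}{\epsilon^4}\right\}\right)$ |
| all $\sigma,\delta>0$, convex $f^\tau$ | $\Omega(n\sqrt{L^0\Delta}/\epsilon)$ |

## 2 Data Complexity of Gluon

We work with one layer, a matrix $X$ with $r$ rows. The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\star$ and $\|\cdot\|_2$. They satisfy $\|X\|_\star\le\rho\|X\|_2$ with $\rho:=\sqrt r$. Sample losses are continuously differentiable. The following are the assumptions of Qian et al. (2026) for this layer, with $L^1=0$. Our lower bounds also hold for their larger classes with $L^1>0$.

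**Assumption 2.1.** $f(0)-\inf f\le\Delta$, and $\|\nabla f(X)-\nabla f(Y)\|_\star\le L^0\|X-Y\|$ for all $X,Y$.

**Assumption 2.2.** $\|\nabla f^\tau(X)-\nabla f^\tau(Y)\|_2\le L\|X-Y\|$ for all $\tau,X,Y$.

**Assumption 2.3.** For $\xi\sim\mathcal D_\tau$ and every $X$, the gradient $\nabla f_\xi(X)$ is unbiased and $\mathbb E\|\nabla f_\xi(X)-\nabla f^\tau(X)\|_2^2\le\sigma^2$.

**Assumption 2.4** (Hessian variance). For $\xi\sim\mathcal D_\tau$ and all $X,Y$,
$$\mathbb E\|\nabla f_\xi(X)-\nabla f_\xi(Y)-(\nabla f^\tau(X)-\nabla f^\tau(Y))\|_2^2\le\delta^2\|X-Y\|^2 .$$

**Definition 2.5** (Data complexity). An algorithm repeatedly chooses a worker $\tau$ and receives the entire function $f_\xi$ for an independent $\xi\sim\mathcal D_\tau$. It may be adaptive and randomized, and it ends by returning a point $\hat X$. It has *precision* $\epsilon$ if $\mathbb E\|\nabla f(\hat X)\|_\star\le\epsilon$ on every instance satisfying Assumptions 2.1–2.4. For a given number of columns, consider the least worst-case expected number of draws of such an algorithm. The *data complexity* $N^\star$ is the supremum of this quantity over the number of columns.

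To state the result, define
$$\mathcal N(\Lambda):=\frac{n\Lambda\Delta}{\epsilon^2}+\frac{\rho^2\sigma^2}{\epsilon^2}+\min\left\{\frac{\rho^2\sigma\delta\Delta}{\epsilon^3},\ \frac{\rho^2\sigma^2\Lambda\Delta}{\epsilon^4}\right\},\qquad \bar L:=\min\left\{L^0,\ L\sqrt{\frac rn},\ \frac{Lr}{n}\right\}.$$

**Theorem 2.6.** There are absolute constants $c,C>0$ such that, for all $n,r\ge1$ and all $L^0,L,\Delta,\sigma,\delta,\epsilon>0$ with $\epsilon^2\le c\bar L\Delta$,
$$c\,\mathcal N(\bar L)\ \le\ N^\star\ \le\ C\,\mathcal N(L^0).$$
The upper bound is attained by Compressed Gluon with the identity compressor and no momentum.

The bounds match when $\bar L=L^0$. This holds, for example, if $n\le r$ and $L\ge L^0$. It also holds for all $n$ and $r$ if Assumption 2.2 is dropped. The uncompressed guarantees of Qian et al. do not use that assumption.

**Comparison with oracle lower bounds.** For $n=r=1$, the function $\mathcal N$ consists of the familiar Euclidean oracle rates (Carmon et al., 2020; Arjevani et al., 2023). Thus, in the worst case, complete knowledge of a sampled loss is worth only a constant factor more than two of its gradients.

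**Linear speed up with $n$.** Suppose that $\bar L=L^0$ and that the last term of $\mathcal N$ dominates the middle one. The data needed per worker, $N^\star/n$, decreases linearly until
$$n\asymp\min\left\{\frac{\rho^2\sigma\delta}{L^0\epsilon},\ \frac{\rho^2\sigma^2}{\epsilon^2}\right\},$$
and then stays at order $L^0\Delta/\epsilon^2$. These are the thresholds $1/\epsilon$ and $1/\epsilon^2$ that Qian et al. obtain for their methods. Local steps, multiple epochs and additional communication cannot move them.

### 2.1 The Special Case of Vanishing Noise

The next result lists three situations in which the term $nL^0\Delta/\epsilon^2$ disappears.

**Proposition 2.7.** Let Assumptions 2.1–2.4 hold.

1. If $\sigma=0$, one data point per worker suffices. If $\delta=0$, then $\mathcal O(n+\rho^2\sigma^2/\epsilon^2)$ points suffice.
2. If $X$ has $d$ entries, one point per worker suffices when $\sigma\le\epsilon/(32\rho dK^2)$, where $K=\lceil8L^0\Delta/\epsilon^2\rceil$.
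3. If every $\nabla f_\xi$ is $M$-Lipschitz in the Frobenius norm, one point per worker suffices when $\sigma\le2^{-K'}\epsilon/(2\rho)$, where $K'=\lceil8\rho^2M\Delta/\epsilon^2\rceil$.

So any family of examples that stays hard as $\sigma\to0$ must have growing dimension and sample losses of growing curvature. Ours has both. Assumption 2.4 permits such curvature because it controls only a mean square at each fixed pair of points.

### 2.2 The Convex Case

**Theorem 2.8.** Under the conditions of Theorem 2.6, precision $\epsilon$ requires at least $c\,n\sqrt{\bar L\Delta}/\epsilon$ data points in expectation, even if every $f^\tau$ is convex.

The sample losses in this theorem are not convex. Foster et al. (2019) assume convex sample losses for their $\tilde{\mathcal O}(\sigma^2/\epsilon^2)$ bound and ask whether that assumption can be removed. Theorem 2.8 with $n=r=1$ shows that it cannot, for any algorithm.

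## 3 From Zero-Chains to Data Lower Bounds

We now write $|\cdot|$ for the Euclidean or Frobenius norm, and for the induced norms of derivatives. For $y\in\mathbb R^T$, let
$$\operatorname{prog}(y):=\max\{t:|y_t|>1/4\},\qquad\max\emptyset:=0 .$$
Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$.

**Definition 3.1.** For $i\in\{0,1\}$, a $C^3$ function $h:\mathbb R^T\to\mathbb R$ has *reach* $i$ if $\partial_th(y)=0$ whenever $t>\operatorname{prog}(y)+i$.

Reach 1 is the robust zero-chain property of Carmon et al. (2020). A function of reach 0 plus a randomly switched function of reach 1 is a probabilistic zero-chain, as in Arjevani et al. (2023). Oracle lower bounds place such a chain along hidden orthonormal directions $U_1,\dots,U_T$. We need sample losses that imitate the chain at every fixed point and yet, taken as whole functions, do not determine $U_T$.

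To this end, we encode a long secret bit string in the directions. The first direction depends only weakly on each bit. Each subsequent direction is the $m$-th tensor power of its predecessor, and the last one is sensitive to every bit. An informative sample contains the string with a fraction $m^{-7}$ of its bits erased. This is accurate enough to advance by one direction from any fixed point. However, $k$ such samples still miss a fraction $m^{-7k}$ of the $m^{T-1}$ bits. Sending $m\to\infty$ makes the imitation error vanish, while $\Omega(T)$ informative samples remain necessary.

**Theorem 3.2** (Lifting). Let $T\ge6$, and let $h^0,h^1:\mathbb R^T\to\mathbb R$ have reach $0$ and $1$, respectively. Let $\pi\in(0,1]$, $R\ge1$ and $\nu>0$. There exist a Euclidean space $\mathcal V$ and a finite set $\Theta$ with the following property. For each $\theta\in\Theta$, there are a linear isometry $U=U_\theta:\mathbb R^T\to\mathcal V$ and a finitely supported random pair $(z,H)$, with $z\sim\mathrm{Bernoulli}(\pi)$ and $H\in C^3(\mathcal V)$, such that:

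1. Put $\zeta(x):=1-\psi(|x|/R)$ and
$$H^*(x):=\zeta(x)\left[h^0(U^\top x)+\frac z\pi h^1(U^\top x)\right].$$
For every $x$ and every unit vector $v$, each of $(H-H^*)(x)$, $\nabla(H-H^*)(x)$ and $\nabla^2(H-H^*)(x)v$ has second moment at most $\nu^2$.

2. Let $\theta$ be uniform, and let $\hat x$ be any randomized function of $N\le T/(100\pi)$ independent copies of $(z,H)$. Then
$$\mathbb P\big(|\hat x|\le R\ \text{ and }\ \operatorname{prog}(U^\top\hat x)=T\big)\le\tfrac14 .$$

Two ingredients are classical. Arranging that every small coalition misses part of a secret is the idea of replicated secret sharing (Ito et al., 1987). Our bound on the effect of erasures is a form of the Efron–Stein decomposition (Efron and Stein, 1981).

Applying Theorem 3.2 to two explicit chains gives the hard instances for one worker.

**Theorem 3.3.** There is an absolute constant $C_0\ge1$ such that, for every integer $T\ge6$ and every $s>0$, there is a finite family of distributions of losses $F_\xi$ on a Euclidean space with these properties:

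- Each mean $F=\mathbb EF_\xi$ has a $C_0$-Lipschitz gradient.
- The Euclidean forms of Assumptions 2.3 and 2.4 hold with $\sigma=\delta=C_0s$.
- For a uniformly random member of the family, any $\hat x$ computed from at most $N_0$ losses satisfies $|\nabla F(\hat x)|\ge1/2$ with probability at least $3/4$.

The family can be chosen to satisfy either of the following.

1. $F(0)-\inf F\le C_0T$ and $N_0=T(1+s^2)/100$.
2. Each $F$ is convex, $F(0)-\inf F\le C_0T^2$ and $N_0=T/100$.

**Limitations.** The dimension of our instances is doubly exponential in a polynomial of $T$, $s$ and $\log(1+1/s)$. Proposition 2.7 forces only polynomial growth in $1/\sigma$, and we do not determine the smallest hard dimension. The bounds of Theorem 2.6 also need not match when $\bar L\ll L^0$.

## A Proofs for the Lifting

Let $m\ge2$ be an integer, to be taken large. Put $D:=m^{T-1}$ and $\Theta:=\{0,1\}^D$. Choose unit vectors $a_0,a_1\in\mathbb R^2$ with $\langle a_0,a_1\rangle=e^{-1/D}$. Using Kronecker products, define
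$$U_1:=\bigotimes_{j=1}^Da_{\theta_j}a_{\theta_j}^\top,\qquad U_{t+1}:=U_t^{\otimes m}.$$
Each $U_t$ is a symmetric rank-one projection matrix, so $|U_t|=\operatorname{tr}U_t=1$.

Let $\mathcal V_t$ be the space of real matrices of the same size as $U_t$, and let $\mathcal V:=\bigoplus_{t=1}^T\mathcal V_t$. Set $Uy:=(y_1U_1,\dots,y_TU_T)$ and $P:=UU^\top$.

### A.1 Two Lemmas

Group together the tensor factors that belong to the same bit. This identifies $\mathcal V_t$ with a tensor product of $D$ Euclidean spaces, and
$$U_t=\bigotimes_{j=1}^DW_{t,\theta_j},\qquad W_{t,b}:=(a_ba_b^\top)^{\otimes m^{t-1}}.\tag{2}$$
Let $Q_{t,j}$ be the orthogonal projection of the $j$-th factor onto the line through $W_{t,\theta_j}$.

For $S\subseteq\{1,\dots,D\}$, define an orthogonal projection $\Pi_S$ of $\mathcal V$ as follows. On each $\mathcal V_t$, it acts as the identity on the factors $j\in S$ and as $Q_{t,j}$ on the factors $j\notin S$. Thus $\Pi_S$ does not depend on the bits of $\theta$ in $S$.

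**Lemma A.1.** If $S$ contains each index independently with probability $p$, then $\mathbb E|(\Pi_S-P)v|^2\le p|v|^2$ for every fixed $v\in\mathcal V$.

*Proof.* The range of $\Pi_S$ contains that of $P$, so $\Pi_S-P$ is an orthogonal projection. The left-hand side therefore equals $\langle v,(\mathbb E\Pi_S-P)v\rangle$. On $\mathcal V_t$,
$$\mathbb E\Pi_S=\bigotimes_{j=1}^D\big(Q_{t,j}+p(I-Q_{t,j})\big).$$
This operator fixes $U_t$. Its eigenvalues on the orthogonal complement of $U_t$ have the form $p^l$ with $l\ge1$. ∎

**Lemma A.2.** For $i\in\{0,1\}$ there is a function $G^i\in C^3(\mathcal V)$, independent of $\theta$, such that $G^i(U_\theta y)=h^i(y)$ for all $\theta$ and $y$. On $\{|x|\le R\}$, its derivatives of orders one to three have norm at most $C_*m^{3i}$. The constant $C_*$ depends only on $T,R,h^0,h^1$, and in particular not on $m$.

*Proof.* We first define maps $\Gamma_{tj}$, for $j\ge t-1$, that let us read coordinate $t$ with the help of block $j$.

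*Case $j\ge t$.* We have $U_j=U_t\otimes U'$ with $\operatorname{tr}U'=1$. Let $\operatorname{Tr}$ denote the partial trace over the second factor, which is trivial if $j=t$. For $0\ne x_j\in\mathcal V_j$, put
$$\Gamma_{tj}(x_j):=\operatorname{Tr}(x_jx_j^\top)/|x_j|^2 .$$
For $A\in\mathcal V_t$ and $x,x'\in\mathcal V_j$,
$$\langle A,\operatorname{Tr}(xx'^\top)\rangle=\langle(A\otimes I)x',x\rangle\le|A|\,|x|\,|x'| .$$
Hence $|\Gamma_{tj}|\le1$, and the first three derivatives of $\Gamma_{tj}$ are bounded by an absolute constant on $\{|x_j|\ge1/8\}$.

*Case $j=t-1\ge1$.* Put $\Gamma_{tj}:=\Gamma_{jj}^{\otimes m}$. On the unit ball, the $l$-th derivative of $A\mapsto A^{\otimes m}$ has norm at most $m^l$. So $|\Gamma_{tj}|\le1$, and for $l\le3$ its $l$-th derivative is $\mathcal O(m^l)$ on $\{|x_j|\ge1/8\}$.

*Case $t=1$, $j=0$.* Let $\bar a:=(a_0+a_1)/(1+e^{-1/D})$, so that $\langle\bar a,a_0\rangle=\langle\bar a,a_1\rangle=1$. Let $\Gamma_{10}$ be the constant matrix $(\bar a\bar a^\top)^{\otimes D}$. By the AM–GM inequality,
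$$|\Gamma_{10}|=\left(\frac{2}{1+e^{-1/D}}\right)^D\le e^{1/2}.$$

In the first two cases, $\Gamma_{tj}(y_jU_j)=U_t$ whenever $y_j\ne0$. In the third, $\langle U_1,\Gamma_{10}\rangle=1$.

Next we combine these maps. Put $\chi_0:=1$, $\chi_j:=\psi(4|x_j|)$ for $j\ge1$, and $w_j:=\chi_j\prod_{l>j}(1-\chi_l)$. Define $\mathcal R^i:\mathcal V\to\mathbb R^T$ and $G^i$ by
$$\mathcal R^i_t(x):=\sum_{j=t-i}^Tw_j(x)\,\langle x_t,\Gamma_{tj}(x_j)\rangle,\qquad G^i:=h^i\circ\mathcal R^i .$$
For $j\ge1$, the weight $w_j$ vanishes when $|x_j|\le1/8$, so $\mathcal R^i$ is smooth. Also $|\mathcal R^i(x)|\le2|x|$. On $\{|x|\le R\}$ and for $l\le3$, the $l$-th derivative of $\mathcal R^i$ is at most $m^{il}$ times a constant depending on $T$ and $R$. The chain rule gives the stated bounds on $G^i$.

At $x=U_\theta y$, the weights telescope, and
$$\mathcal R^i_t(x)=\Big(1-\prod_{l\ge t-i}(1-\chi_l)\Big)y_t .$$
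The coefficient of $y_t$ lies in $[0,1]$, and it equals $1$ for $t\le\operatorname{prog}(y)+i$. Along the segment from $y$ to $\mathcal R^i(x)$, the value of $\operatorname{prog}$ is therefore constant, and only coordinates $t>\operatorname{prog}(y)+i$ move. Since $h^i$ has reach $i$, it is constant on this segment. ∎

### A.2 Proof of Theorem 3.2

Set $p_0:=m^{-\pi/T}$ and $p_1:=m^{-7}$. Draw $z$, $S^0$ and $S^1$ independently, where $S^i$ is as in Lemma A.1 with $p=p_i$. Define
$$H(x):=\zeta(x)\left[G^0(\Pi_{S^0}x)+\frac z\pi G^1(\Pi_{S^1}x)\right].$$

**Part 1.** For $|x|>R$, both $H$ and $H^*$ vanish near $x$. Let $|x|\le R$. Fix $i$ and abbreviate $G=G^i$, $\Pi=\Pi_{S^i}$. By Lemma A.2, $h^i(U^\top x)=G(Px)$, so we compare $G\circ\Pi$ with $G\circ P$.

Their values differ by at most $C_*m^{3i}|(\Pi-P)x|$. Their gradients differ by
$$\Pi\big[\nabla G(\Pi x)-\nabla G(Px)\big]+(\Pi-P)\nabla G(Px).$$
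Their Hessians, applied to $v$, differ by
$$\Pi\big[\nabla^2G(\Pi x)-\nabla^2G(Px)\big]\Pi v+\Pi\nabla^2G(Px)(\Pi-P)v+(\Pi-P)\nabla^2G(Px)Pv .$$
The vectors $x$, $v$, $\nabla G(Px)$ and $\nabla^2G(Px)Pv$ do not depend on $S^i$. By Lemmas A.1 and A.2, each of the three differences has root mean square at most $C_*m^{3i}(R+2)\sqrt{p_i}$.

The function $\zeta$ and its first two derivatives are bounded by absolute constants. By the product rule, the three errors in the theorem have root mean square
$$\mathcal O\Big(C_*R\,\big(m^{-\pi/(2T)}+\pi^{-1}m^{-1/2}\big)\Big).$$
This is at most $\nu$ for large $m$.

**Part 2.** Give the estimator all the values of $z$ and all the sets $S^0,S^1$. For each sample, also reveal the bits outside $S^0$ and, if $z=1$, the bits outside $S^1$. This information determines every sampled function.

Let $k$ be the number of samples with $z=1$. Since $\mathbb Ek\le T/100$, Markov's inequality gives $\mathbb P(k>T/14)\le0.14$. Condition on values of the $z$'s with $k\le T/14$. Each bit then remains unrevealed, independently, with probability
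$$p_*=p_0^Np_1^k\ge m^{-1-T/2}.$$
Since $T\ge6$, we get $Dp_*\ge m$.

Let $J$ be the number of unrevealed bits. Given the estimator's information, these bits are independent and uniform. In (2) with $t=T$, we have $\langle W_{T,0},W_{T,1}\rangle=e^{-2}$. So the conditional second-moment operator of an unrevealed factor has norm $(1+e^{-2})/2\le3/5$, and that of $U_T$ has norm at most $(3/5)^J$. It follows that
$$\mathbb E\big[\langle\hat x_T,U_T\rangle^2\,\mathbf 1_{|\hat x|\le R}\big]\le R^2\,\mathbb E(3/5)^J=R^2\left(1-\tfrac25p_*\right)^D\le R^2e^{-2m/5}.$$
The event in Part 2 requires $|\langle\hat x_T,U_T\rangle|>1/4$. Its probability is thus at most $0.14+16R^2e^{-2m/5}$, which is below $1/4$ for large $m$. ∎

### A.3 Proof of Theorem 3.3

All implicit constants in this subsection are absolute.

**Case 1: a non-convex chain.** Following the idea of Arjevani et al. (2023), we confine the noise to the front of the chain. Put $y_0:=1$, $\phi:=4\arctan$ and $\Sigma_t:=\sum_{j=t}^T\psi(y_j)$. Define
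$$h^1(y):=\sum_{t=1}^T\psi(y_{t-1})\,\big(1-\psi(\Sigma_t)\big)\,\phi(y_t).$$
If $t>\operatorname{prog}(y)+1$, then $\psi(y_{t-1})=\psi'(y_t)=0$. So $h^1$ has reach 1.

We claim that $h^1$ and its first two derivatives are bounded by an absolute constant $C_1$. Near $y$, only the indices in the final segment $I=\{t:\Sigma_t\le1\}$ contribute, and
$$\sum_{t\in I}\psi(y_{t-1})\le2 .$$
Since $\psi\ge0$ has a bounded second derivative, $(\psi')^2=\mathcal O(\psi)$. Differentiate along a unit vector $v$, with $v_0:=0$. For $t\in I$, the first two derivatives of $\Sigma_t$ are $\mathcal O(1)$. Hence $(1-\psi(\Sigma_t))\phi(y_t)$ and its first two derivatives are $\mathcal O(1)$. For the remaining factor, Cauchy–Schwarz gives
$$\sum_{t\in I}|\psi'(y_{t-1})v_{t-1}|=\mathcal O(1),\qquad\sum_{t\in I}|\psi''(y_{t-1})|v_{t-1}^2=\mathcal O(1).$$
The product rule proves the claim.

Choose a smooth nondecreasing $\lambda$ that is zero on $(-\infty,1/4]$, constant on $[2,\infty)$, and has $\lambda'\ge1$ on $[1/2,1]$. Then
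$$h^0(y):=(C_1+2)\sum_{t=1}^T\lambda(y_t)$$
has reach 0. The sum $h:=h^0+h^1$ has value $\mathcal O(T)$, gradient $\mathcal O(\sqrt T)$ and Hessian $\mathcal O(1)$. Moreover,
$$\operatorname{prog}(y)<T\quad\Longrightarrow\quad|\nabla h(y)-y|\ge1.\tag{3}$$

To see (3), suppose first that $y_t\in[1/2,1]$ for some $t\ge1$. Then $\partial_th-y_t\ge(C_1+2)-C_1-1=1$. Otherwise, $\psi'(y_j)=0$ for all $j$. Let $t-1\in\{0,\dots,T-1\}$ be the last index with $y_{t-1}\ge1$. Then $\Sigma_t=0$, $y_t<1/2$ and $\partial_th\ge\phi'(y_t)$. Since $\phi'\ge2$ on $[-1,1]$ and $\phi'>0$ everywhere, we again get $\partial_th-y_t\ge1$.

Apply Theorem 3.2 with $\pi=1/(1+s^2)$, $\nu=\min\{s,1/2\}$ and $R=C_2T$, where $C_2$ is a large absolute constant. Put
$$F_\xi(x):=\tfrac12|x|^2-H(x),\qquad F^*(x):=\tfrac12|x|^2-\zeta(x)h(U^\top x).$$
By Jensen's inequality, the mean $F$ is everywhere within $\nu$ of $F^*$ in value, gradient and Hessian. We have $|\nabla\zeta|=\mathcal O(1/R)$ and $|\nabla^2\zeta|=\mathcal O(1/R^2)$. So $\zeta\cdot(h\circ U^\top)$ has value $\mathcal O(T)$, gradient $\mathcal O(\sqrt T)$ and Hessian $\mathcal O(1)$, uniformly in $C_2\ge1$. This gives the required smoothness and initial gap.

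For the noise, write
$$F^*-F_\xi=(H-H^*)+(z/\pi-1)\,\zeta\cdot(h^1\circ U^\top),\qquad\mathbb E(z/\pi-1)^2=s^2 .$$
At every point, the gradient of this difference has root mean square $\mathcal O(s)$. The same holds for its Hessian applied to a unit vector. Centering at $F$ instead of $F^*$ cannot increase these second moments. This proves Assumption 2.3, and integration along a segment proves Assumption 2.4.

Finally, if $|x|\ge R/2$, then $|\nabla F^*(x)|\ge R/2-\mathcal O(\sqrt T)\ge1$. If $|x|<R/2$, then $U^\top\nabla F^*(x)=y-\nabla h(y)$ with $y=U^\top x$. By (3), the inequality $|\nabla F(x)|<1/2$ forces $|x|\le R$ and $\operatorname{prog}(U^\top x)=T$. Part 2 of Theorem 3.2 completes this case.

**Case 2: a convex chain.** We use a Nesterov-type chain flattened near zero, in the manner of Woodworth and Srebro (2016). Let $\varphi(u):=\int_{-\infty}^u\psi$, and put
$$h^0:=0,\qquad h^1(y):=y_1-\sum_{t=1}^{T-1}\varphi(y_t-y_{t+1}).$$
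The function $h^1$ is concave, has reach 1 and vanishes at $0$. Its gradient is $\mathcal O(\sqrt T)$ and its Hessian is $\mathcal O(1)$. Since $\varphi(u)\ge\max\{0,u-1\}$, telescoping gives
$$h^1(y)\le y_j+T-1\qquad\text{for every }j.\tag{4}$$

Let $\mu:=1/(4T^2)$ and $\Phi(y):=\frac\mu2|y|^2-h^1(y)$. Then $\Phi(4T,\dots,4T)=-2T$. If $\operatorname{prog}(y)<T$, then (4) gives $\Phi(y)\ge-T$. At such a point, strong convexity yields $|\nabla\Phi(y)|^2\ge2\mu T=1/(2T)$.

Apply Theorem 3.2 with $\pi=1$, $R=C_2T^3$ and $\nu=\min\{\mu/2,s/\sqrt T\}$. Put
$$F_\xi:=\tfrac\mu2|x|^2-H,\qquad F^*:=\tfrac\mu2|x|^2-H^* .$$
The terms of $\nabla^2H^*$ that involve derivatives of $\zeta$ are $\mathcal O(\sqrt T/R)$. For large $C_2$, we therefore have $\frac\mu2I\preceq\nabla^2F^*\preceq\mathcal O(1)I$. Hence $F$ is convex with an $\mathcal O(1)$-Lipschitz gradient.

Averaging (4) over $j$ gives $H^*(x)\le|x|/\sqrt T+T$, so $F^*\ge-3T$. Since $F^*(0)=0$, the initial gap of $F$ is $\mathcal O(T)$.

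If $|x|\ge R/2$, then $|\nabla F^*(x)|\ge\mu R/2-\mathcal O(\sqrt T)\ge1$. If $|x|<R/2$, then $U^\top\nabla F^*(x)=\nabla\Phi(U^\top x)$. So, outside the event in Part 2 of Theorem 3.2,
$$|\nabla F(\hat x)|\ge\frac1{\sqrt{2T}}-\nu\ge\frac1{2\sqrt T}.$$
Both noise constants are at most $\nu$. The rescaled losses $x\mapsto TF_\xi(x/\sqrt T)$ have all the stated properties. ∎

## B Proofs for the Data Complexity of Gluon

### B.1 A Lemma

**Lemma B.1.** Take a family from Theorem 3.3 with initial gaps at most $\Delta_F$. Let $\ell>0$ and $n'\in\{1,n\}$, and put
$$\kappa:=\max\{1,\lfloor r/n'\rfloor\},\qquad b:=\lceil n'/r\rceil,\qquad\gamma:=8\sqrt b\,\epsilon .$$
There is a family of instances of (1) satisfying Assumptions 2.1–2.4 with the constants $(\Delta,L^0,L,\sigma,\delta)$ replaced by
$$\left(\gamma\ell\Delta_F,\ \ \frac{2C_0\gamma}{b\ell},\ \ \frac{C_0\gamma}{\ell\sqrt\kappa},\ \ \frac{C_0\gamma s}{\sqrt\kappa},\ \ \frac{C_0\gamma s}{\ell\sqrt\kappa}\right).\tag{5}$$
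Any algorithm with precision $\epsilon$ on this family draws at least $n'N_0/4$ points in expectation on some member.

*Proof.* It suffices to treat $n'=n$. For $n'=1$, use the one-worker instance and give every worker the same distribution.

Assign $\kappa$ rows to each worker so that every row is assigned to at most $b$ workers. Give each assigned worker–row pair its own block of $\dim\mathcal V$ columns. Let $A_\tau X\in\mathcal V$ be the average of the $\kappa$ row segments of $X$ that belong to worker $\tau$. Then $|A_\tau X|\le\|X\|$, and the adjoint satisfies $\|A_\tau^*u\|_2=|u|/\sqrt\kappa$.

The rows of $\sum_\tau A_\tau^*u_\tau$ have disjoint supports, so its nuclear norm is the sum of its row norms. Writing $\tau\sim j$ when row $j$ is assigned to worker $\tau$, we get
$$\Big\|\sum_\tau A_\tau^*u_\tau\Big\|_\star=\frac1\kappa\sum_{j=1}^r\Big(\sum_{\tau\sim j}|u_\tau|^2\Big)^{1/2}\ge\frac1{\sqrt b}\sum_\tau|u_\tau|.\tag{6}$$

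Give each worker an independent uniform member of the family, with mean $F^\tau$, and define its losses by
$$f_\xi(X):=\gamma\ell\,F_\xi(A_\tau X/\ell).$$
All constants in (5) except the second follow directly from the properties of $A_\tau$. For the second, apply the equality in (6) to gradient differences. If $n\le r$, it gives the smoothness constant $C_0\gamma/\ell$. If $n>r$, then $\kappa=1$ and $\sum_{\tau\sim j}|A_\tau Z|^2\le\|Z\|^2$ for every $Z$. This gives the constant $(r/n)C_0\gamma/\ell\le2C_0\gamma/(b\ell)$.

Let $N_\tau$ count the draws from worker $\tau$, and suppose that $\sum_\tau\mathbb EN_\tau\le nN_0/4$. The other workers are independent of worker $\tau$ and can be simulated. Stop the algorithm if it requests more than $N_0$ points from worker $\tau$. Theorem 3.3 applies to the stopped algorithm, so
$$\mathbb P\big(|\nabla F^\tau(A_\tau\hat X/\ell)|\ge\tfrac12\big)\ge\frac34-\mathbb P(N_\tau>N_0)\ge\frac34-\frac{\mathbb EN_\tau}{N_0}.$$
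The average of the right-hand side over $\tau$ is at least $1/2$. By (6),
$$\mathbb E\|\nabla f(\hat X)\|_\star\ge\frac{\gamma}{4\sqrt b}=2\epsilon,$$
which contradicts precision $\epsilon$. ∎

### B.2 Proof of Theorem 2.6

For the lower bound, it suffices to treat the three terms of $\mathcal N(\bar L)$ separately.

**The first term.** Use Case 1 of Theorem 3.3 and Lemma B.1 with
$$n'=n,\qquad\ell=\frac{2C_0\gamma}{b\bar L},\qquad T=\left\lfloor\frac{\bar L\Delta}{128C_0^2\epsilon^2}\right\rfloor .$$
For small $c$ we have $T\ge6$. Since $\gamma\ell=128C_0\epsilon^2/\bar L$, the gap in (5) is at most $\Delta$. The second constant is $\bar L\le L^0$. The third is $b\bar L/(2\sqrt\kappa)\le L$, because
$$\frac{\sqrt\kappa}{b}\ge\frac12\min\left\{\sqrt{\frac rn},\frac rn\right\}.$$
Choose $s>0$ so small that the last two constants are at most $\sigma$ and $\delta$. This choice affects neither $T$ nor $\ell$. Hence $N^\star\ge nT/400=\Omega(n\bar L\Delta/\epsilon^2)$.

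**The second term.** This is the standard Gaussian example. Let $A_1$ be the one-worker map from Lemma B.1, with $\mathcal V=\mathbb R$. Give all workers the losses
$$f_\xi(X)=\frac{\bar L}2(A_1X)^2-\xi A_1X,\qquad\xi\sim\mathrm{Normal}(\pm8\epsilon,\rho^2\sigma^2).$$
The gap is $32\epsilon^2/\bar L\le\Delta$, the Hessian variance is zero, and Assumptions 2.1–2.4 hold. Also $\|\nabla f(X)\|_\star=|\bar LA_1X\mp8\epsilon|$.

With precision $\epsilon$, the sign of $A_1\hat X$ identifies the unknown sign with error at most $1/8$ under either hypothesis. The Kullback–Leibler divergence between the two transcripts is therefore $\Omega(1)$. By the chain rule, it equals $128\epsilon^2/(\rho^2\sigma^2)$ times the expected number of draws. So $N^\star=\Omega(\rho^2\sigma^2/\epsilon^2)$.

**The third term.** Use Case 1 of Theorem 3.3 and Lemma B.1 with $n'=1$, so that $\kappa=r$, $b=1$ and $\gamma=8\epsilon$. Take
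$$s=\frac{\rho\sigma}{C_0\gamma},\qquad\ell=\max\left\{\frac{2C_0\gamma}{\bar L},\frac\sigma\delta\right\},\qquad T=\left\lfloor\frac{\Delta}{C_0\gamma\ell}\right\rfloor .$$
Since $\bar L\le\rho L$, all constants in (5) are admissible. The third term of $\mathcal N(\bar L)$ has order $s^2\Delta/(\gamma\ell)$. If $T\ge6$, the bound $N^\star\ge Ts^2/400$ has this order. If $T<6$, the third term is $\mathcal O(s^2)$ and is covered by the second.

**The upper bound.** This is the analysis of Qian et al. (2026, Theorem 2.6), specialized to no compression and no momentum. We include the short argument.

Let $X^0=0$, and let $X^{k+1}$ minimize $\langle g^k,\cdot\rangle$ over the spectral ball of radius $\eta$ around $X^k$. Assumption 2.1 gives
$$f(X^{k+1})\le f(X^k)-\eta\|\nabla f(X^k)\|_\star+2\eta\|g^k-\nabla f(X^k)\|_\star+\tfrac12L^0\eta^2.\tag{7}$$
At step $0$, and with probability $q$ at each later step, $g^k$ averages $B$ fresh gradients per worker. Otherwise, each worker draws one point, and $g^k$ is $g^{k-1}$ plus the average of the differences $\nabla f_\xi(X^k)-\nabla f_\xi(X^{k-1})$. By induction,
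$$\mathbb E\|g^k-\nabla f(X^k)\|_2^2\le\frac{\sigma^2}{nB}+\frac{(1-q)\delta^2\eta^2}{qn}.$$
Let $\hat X$ be uniform among the first $K$ iterates. Summing (7) gives
$$\mathbb E\|\nabla f(\hat X)\|_\star\le\frac\Delta{\eta K}+\frac{L^0\eta}2+\frac{2\rho\sigma}{\sqrt{nB}}+2\rho\delta\eta\sqrt{\frac{1-q}{qn}} .$$
Take $B=\lceil64\rho^2\sigma^2/(n\epsilon^2)\rceil$ and $K=\lceil4\Delta/(\eta\epsilon)\rceil$. Either choice below makes each term at most $\epsilon/4$.

- Take $q=1$ and $\eta=\epsilon/(2L^0)$. The number of draws is
$$nBK=\mathcal O\left(\frac{nL^0\Delta}{\epsilon^2}+\frac{\rho^2\sigma^2L^0\Delta}{\epsilon^4}\right).$$
If $B=1$, this is $\mathcal O(nL^0\Delta/\epsilon^2)$.
- If $B\ge2$, take $q=1/B$ and $\eta=\min\{\epsilon/(2L^0),\ \epsilon\sqrt{qn}/(8\rho\delta)\}$. The expected number of draws is at most
$$nB+2nK=\mathcal O\left(\frac{\rho^2\sigma^2}{\epsilon^2}+\frac{nL^0\Delta}{\epsilon^2}+\frac{\rho^2\sigma\delta\Delta}{\epsilon^3}\right).$$

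The better choice uses $\mathcal O(\mathcal N(L^0))$ points. ∎

### B.3 Proof of Proposition 2.7

Let $\hat f$ be the empirical objective formed from $B$ points per worker.

**Part 1.** If $\sigma=0$, Assumption 2.4 holds with $\delta=0$. If $\delta=0$, continuity shows that, almost surely, $\nabla\hat f-\nabla f$ is a constant matrix $Z$. It satisfies $\mathbb E\|Z\|_\star\le\rho\sigma/\sqrt{nB}$.

Since $f$ is smooth and bounded below, $\inf_X\|\nabla f(X)\|_\star=0$. A point $\hat X$ that minimizes $\|\nabla\hat f\|_\star$ to within $\epsilon/2$ therefore has $\|\nabla f(\hat X)\|_\star\le2\|Z\|_\star+\epsilon/2$. Take $B=\max\{1,\lceil16\rho^2\sigma^2/(n\epsilon^2)\rceil\}$.

**Part 2.** Let $B=1$. We use randomized rounding, as in replicable learning (Impagliazzo et al., 2022). Run $K$ LMO steps with $\eta=\epsilon/(2L^0)$ and a fixed tie-breaking rule. At each step, round the gradient to a grid of mesh $w=\epsilon/(8\rho\sqrt d)$ with a fresh uniform shift.

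If this procedure is run on $f$, then by (7) its iterates have average gradient norm at most $3\epsilon/4$. These iterates are independent of the data. Run the procedure on $\hat f$ with the same shifts. Two matrices round differently with probability at most their entrywise $\ell_1$ distance divided by $w$. So the two runs differ with probability at most $K\sqrt d\,\sigma/w$.

On every run, $\|\nabla f(X^k)\|_\star\le\sqrt{2L^0\Delta}+L^0\eta K\le K\epsilon$. A uniformly random iterate of the empirical run thus has expected gradient norm at most $3\epsilon/4+8K^2\rho d\sigma\le\epsilon$.

**Part 3.** Let $B=1$, and run $K'$ steps of gradient descent with stepsize $1/M$ on both $f$ and $\hat f$. The run on $f$ has average nuclear gradient norm at most $\rho\sqrt{2M\Delta/K'}\le\epsilon/2$.

Let $e_k$ be the expected Frobenius distance between the two $k$-th iterates. Evaluating the noise along the deterministic run gives $e_{k+1}\le2e_k+\sigma/M$, so $e_k\le2^k\sigma/M$. A uniformly random iterate of the run on $\hat f$ has expected gradient norm at most $\epsilon/2+\rho2^{K'}\sigma\le\epsilon$. ∎

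### B.4 Proof of Theorem 2.8

Repeat the argument for the first term in Appendix B.2, using Case 2 of Theorem 3.3 and
$$T=\left\lfloor\sqrt{\frac{\bar L\Delta}{128C_0^2\epsilon^2}}\right\rfloor,$$
which is at least $6$ for small $c$. Each $f^\tau$ is a convex function of a linear image of $X$, and hence convex. The gap is at most $\gamma\ell C_0T^2\le\Delta$. Lemma B.1 shows that $nT/400=\Omega(n\sqrt{\bar L\Delta}/\epsilon)$ data points are necessary. ∎
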